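# How far can solution checking go? Multi-objective minmax robust combinatorial optimization with random element order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raith, Schmidt, Schöbel and Thom solve combinatorial problems with $n$ elements, $k$ objectives and cardinality-constrained uncertainty by means of $O(n^k)$ deterministic subproblems. They skip some subproblems by a test, called solution checking, which has no performance guarantee. We ask how many subproblems are needed if the instance is arbitrary, except that the interval lengths are assigned to the elements in random order. First, we develop a stronger test. It finds a complete set of robust efficient solutions with an expected number of $O((s\ln(2+n/s))^k)$ subproblems, if the solutions of each subproblem use at most $s$ elements. Second, we show that a weighted sum of the robust objectives can be minimized with an expected number of
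$$\Theta\Big(\Big(\frac{r\ln n}{\ln (r\ln n)}\Big)^k\Big)$$
subproblems, if solutions have at most $r$ elements and the cardinality bounds are not too close to $r$. Our algorithms are always exact. The lower bound holds for every algorithm that accesses the feasible set through a solver for the deterministic problem.

## 1 Robust combinatorial optimization with random element order

### 1.1 Introduction

Cardinality-constrained uncertainty is popular because the robust problem can be handed to a solver for the deterministic problem. For one objective, $n$ elements and at most $\Gamma$ deviating costs, Bertsimas and Sim [BS03] need $n+1$ deterministic subproblems. This number was reduced in [PL07] and [ALT13], and to $\lceil (n-\Gamma)/2\rceil+1$ by Lee and Kwon [LK14]. For $k$ objectives, the Deterministic Subproblems Algorithm (DSA) of Raith et al. [RSST18] needs at most the product of $k$ such terms.

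In computations, many of these subproblems turn out to be superfluous. Raith et al. skip a subproblem if the solutions of an earlier one avoid all elements whose costs have changed. They observe that this *solution checking* helps on instances with randomly drawn interval lengths, but does not improve the worst case. For one objective, Hansknecht et al. [HRS18] discard ranges of subproblems by divide and conquer, and Büsing et al. [BGK23] branch on such ranges. Tan and Gao [TG26] use screening tests for min-max-min problems and give a lower bound for lists of subproblems that are fixed in advance. As far as we know, none of these accelerations has a guarantee that is sublinear in the number of distinct interval lengths.

We ask what the inspection of solutions can provably achieve when the interval lengths are not tailored to the rest of the instance. The feasible set, the nominal costs and the list of interval lengths may be chosen by an adversary. Only the assignment of the lengths to the elements is random.

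Our first contribution is a stronger form of solution checking. With it, the expected number of subproblems per objective grows only logarithmically in $n$ when the solutions use few elements (Theorem 8). Our second contribution is the exact order of the number of subproblems needed to find one robust efficient solution by a weighted sum (Theorems 12 and 15). Both improve on the known guarantees already for one objective. For example, for fixed $\Gamma$:

- A robust shortest path, assignment or tour in a graph with $\nu$ nodes needs $O(\nu)$ subproblems in expectation. The bound of [LK14] is of order $\nu^2$ for dense graphs.
- For solutions of bounded size, $O(\ln n/\ln\ln n)$ subproblems replace about $n/2$.

Several of our techniques have models elsewhere. Solving with optimistic costs and correcting only the elements of the returned solution is known as lazy evaluation [DS16]. That a random element rarely belongs to a small optimal solution is the basis of randomized incremental algorithms [CS89, Sei93]. The resampling argument in Lemma 11 is in the spirit of the isolation lemma [MVV87]. The lower bound combines an exchange argument familiar from threshold graphs [CH77] with Yao's averaging argument [Yao77].

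In the rest of Section 1 we introduce the model. Section 2.1 presents the new test and the algorithm for complete sets. In Section 2.2 we add a bounding step for scalarized problems. Section 3 contains the lower bound.

### 1.2 Multi-objective problems with cardinality-constrained uncertainty

An instance $(E,Q,\hat c,\delta,\Gamma)$ consists of a set $E$ of $n$ elements and a nonempty set $Q\subseteq 2^E$ of feasible solutions. For each objective $i=1,\dots,k$ it has nominal costs $\hat c_{e,i}\in\mathbb R$, interval lengths $\delta_{e,i}\geqq 0$ and an integer $\Gamma_i\geqq 1$. In objective $i$, up to $\Gamma_i$ costs may rise by their interval lengths. The worst case cost of $q\in Q$ is therefore
$$z^R_i(q)=\sum_{e\in q}\hat c_{e,i}+\max_{q'\subseteq q,\ |q'|\leqq\Gamma_i}\ \sum_{e\in q'}\delta_{e,i}.$$
Vectors are compared componentwise by $\leqq$. We write $\bar\Gamma:=\max_i\Gamma_i$ and $\ln^+x:=\ln\max\{1,x\}$. The number $k\geqq1$ is fixed, and constants in asymptotic notation may depend on it.

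**Definition 1.** A solution $q\in Q$ is *robust efficient* if no $q'\in Q$ satisfies $z^R(q')\leqq z^R(q)$ and $z^R(q')\neq z^R(q)$. A set of robust efficient solutions is *complete* if for every $q\in Q$ it contains some $q'$ with $z^R(q')\leqq z^R(q)$.

Complete sets of efficient solutions of a deterministic problem are defined in the same way. We assume that the answer of the solver for a deterministic subproblem is a function of that subproblem only.

### 1.3 Random element order

We describe the interval lengths by *levels*. For each objective $i$ there are numbers $0=d^i_0\leqq d^i_1\leqq\dots\leqq d^i_{N_i}$ and a map $\ell_i:E\to\{0,\dots,N_i\}$ with $\delta_{e,i}=d^i_{\ell_i(e)}$. Let $N:=\max_iN_i$.

The data $E,Q,\hat c,\Gamma$ and $d$ are fixed arbitrarily. Then the levels are drawn and given to the algorithm. Thus the instance is random, but solutions are still judged by their worst case costs.

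**Definition 2.** An instance has *random element order* if $\ell_1,\dots,\ell_k$ are independent and, for each $i$, there is a fixed set $E_i\subseteq E$ of $N_i$ uncertain elements such that

- $\ell_i$ is a uniformly random bijection from $E_i$ to $\{1,\dots,N_i\}$, and
- $\ell_i(e)=0$ for $e\notin E_i$.

This covers interval lengths that are drawn independently, in each objective from one arbitrary distribution: we condition on the sorted values and break ties at random. For our first algorithm a weaker property suffices.

**Definition 3.** The levels are *spread* if $\ell_1,\dots,\ell_k$ are independent and, for all $i$, all $e\in E$ and all $p\geqq1$,
$$\Pr\big[\ell_i(e)=p\ \big|\ \ell_i^{-1}(p+1),\dots,\ell_i^{-1}(N_i)\big]\leqq 1/p .$$

Under random element order the levels are spread, because level $p$ goes to one of the $p$ remaining elements uniformly at random. They are also spread if the $\delta_{e,i}$ are independent and uniform on $\{0,\dots,U_{e,i}\}$ for arbitrary integers $U_{e,i}\geqq0$. Here $d^i_p=p$, and the conditional probability is $0$ or $1/(p+1)$. This second model describes test instances like those of [RSST18], where integer lengths are drawn up to a percentage of the nominal value.

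Randomness alone does not make the original test effective.

**Example 4.** Let $k=\Gamma=1$ and $Q=\{q\}$ with $q\ne\emptyset$, and let $n$ distinct lengths be assigned in random order. DSA passes through the lengths in decreasing order. Its test succeeds only as long as no element of $q$ has been passed. With probability at least $1/2$, an element of $q$ lies in the upper half of the order. Hence the expected number of solved subproblems is $\Omega(n)$.

## 2 Algorithms for problems with random element order

### 2.1 Rounded Subproblems Algorithm (RSA)

We replace a whole range of subproblems by a single one, in which the interval lengths in that range are rounded down. If its solutions contain no rounded element, the whole range is settled. We explain this for one objective first.

#### 2.1.1 Rounded subproblems for one objective

In this section we omit the index $i$. The *critical level* $\kappa(q)$ of a solution $q$ is the $\Gamma$-th highest level of its elements, counted with multiplicity. If $|q|<\Gamma$, we set $\kappa(q):=0$.

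A *window* is a set of levels $W=[a,b]:=\{a,\dots,b\}$. Its set of *inner levels* is $W^\circ:=\{a+1,\dots,b\}$. We define
$$g^W(q):=\sum_{e\in q}\hat c_e+\Gamma d_a+\sum_{e\in q:\ \ell(e)>b}(\delta_e-d_a).$$
For $a=b$ this is the objective function of a subproblem of [BS03].

**Lemma 5.** *Let $W=[a,b]$ be a window and $q\in Q$.*

1. *If $\kappa(q)\in W$, then $g^W(q)\leqq z^R(q)$.*
2. *If no element of $q$ has its level in $W^\circ$, then $z^R(q)\leqq g^W(q)$.*

*Proof.* 1. If $|q|<\Gamma$, then $a=0$ and $g^W(q)\leqq\sum_{e\in q}(\hat c_e+\delta_e)=z^R(q)$. Otherwise, let $q'$ consist of $\Gamma$ elements of $q$ with the highest levels. All of them have level at least $\kappa(q)\geqq a$. Since $\kappa(q)\leqq b$, every element of $q$ with level above $b$ lies in $q'$. Therefore
$$g^W(q)=\sum_{e\in q}\hat c_e+\sum_{e\in q':\,\ell(e)>b}\delta_e+\sum_{e\in q':\,\ell(e)\leqq b}d_a\ \leqq\ \sum_{e\in q}\hat c_e+\sum_{e\in q'}\delta_e=z^R(q).$$

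2. In this case the last sum in the definition of $g^W(q)$ equals $\sum_{e\in q}\max\{0,\delta_e-d_a\}$. The claim follows by summing $\delta_e\leqq d_a+\max\{0,\delta_e-d_a\}$ over the at most $\Gamma$ elements that deviate in the worst case. ∎

#### 2.1.2 Solution checking in the multi-objective case

A *box* is a product $B=W_1\times\dots\times W_k$ of windows $W_i=[a_i,b_i]$. We write $\kappa(q):=(\kappa_1(q),\dots,\kappa_k(q))$. The *rounded subproblem* of $B$ is
$$(\mathcal{RP}(B))\qquad\min_{q\in Q}\ g^B(q):=\big(g_1^{W_1}(q),\dots,g_k^{W_k}(q)\big).$$
Up to a constant vector, this is a deterministic problem on $Q$ with $k$ sum objectives. Its element costs are at least the nominal costs, so non-negativity is preserved. The analysis rests on the following observation:

> $(\ast)$ The problem $\mathcal{RP}(B)$ depends on the levels only through the sets $\ell_i^{-1}(p)$ with $p>b_i$, $i=1,\dots,k$.

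Let $OPT^B$ denote the answer of the solver. In Section 2.1 it is a complete set of efficient solutions of $\mathcal{RP}(B)$. In Section 2.2 it will consist of a single solution. Lemmas 6 and 7 hold in both cases.

**Algorithm 1** Check$(B)$

*Input:* an instance and a box $B$.
*Output:* all solutions obtained from the solver.

1. Compute $OPT^B$.
2. If no element $e$ of a solution in $OPT^B$ has $\ell_i(e)\in W_i^\circ$ for any $i$, stop.
3. Otherwise, choose such $e$ and $i$, and set $p:=\ell_i(e)$.
4. *Split $B$ at $(i,p)$:* form two boxes by replacing $W_i$ with $[a_i,p-1]$ and with $[p,b_i]$. Call Check for both.

Note that $p$ is not an inner level of either new window. The calls form a binary tree whose leaves partition $B$.

**Lemma 6.** *Let $q\in Q$ with $\kappa(q)\in B$. Then Check$(B)$ solves a subproblem $\mathcal{RP}(B')$ with*
$$g^{B'}(q)\leqq z^R(q)\qquad\text{and}\qquad z^R(q')\leqq g^{B'}(q')\quad\forall\, q'\in OPT^{B'}.$$

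*Proof.* Let $B'$ be the leaf containing $\kappa(q)$. The first inequality follows from Lemma 5 (1), applied to each objective. The second follows from Lemma 5 (2), because Check$(B')$ stops in Step 2. ∎

Next, we show that small boxes are settled after a constant expected number of subproblems.

**Lemma 7.** *Let the levels be spread, and suppose that the solutions in each answer of the solver together contain at most $s$ elements. Let $B$ be a fixed box with*
$$\sum_{i=1}^k\ \sum_{p\in W_i^\circ}\frac1p\leqq\frac1{16s}.$$
*Then the number $Y$ of subproblems solved by Check$(B)$ satisfies $\mathbb E[Y]\leqq 8/7$ and $\mathbb E[Y^2]\leqq 8$.*

*Proof.* Fix a sequence of boxes $B=B_0,B_1,\dots,B_h$, in which $B_{t+1}$ is one of the two parts of $B_t$ split at a pair $(i_t,p_t)$. These pairs are distinct, since a level is no longer inner after a split at it.

Let $S_t$ be the set of elements occurring in $OPT^{B_t}$. It is defined whether or not the algorithm reaches $B_t$. The sequence can be a path in the tree only if all the events
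$$H_t:\quad S_t\cap\ell_{i_t}^{-1}(p_t)\neq\emptyset\qquad(t=0,\dots,h-1)$$
occur.

We reveal the sets $\ell_i^{-1}(p)$ one at a time, in each objective from the highest level downwards. In round $t=0,\dots,h-1$ we reveal those levels above the windows of $B_t$ that are still hidden. In a final round we reveal the rest. This schedule depends only on the fixed sequence.

By $(\ast)$, the set $S_t$ is known after round $t$. Level $p_t$ of objective $i_t$ is still hidden then, because it lies in the corresponding window of each of $B_0,\dots,B_t$. When its turn comes, exactly the higher levels of this objective have been revealed, and the other objectives are independent of it. By Definition 3, the conditional probability of $H_t$ at that moment is at most $s/p_t$. The events $H_t$ are decided at distinct steps of the schedule. Hence they all occur with probability at most $\prod_t s/p_t$.

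We sum over all pairs and over the two parts in each split. The expected number of nodes of depth $h$ is then at most
$$\Big(2\sum_{i=1}^k\sum_{p\in W_i^\circ}\frac sp\Big)^h\leqq 8^{-h}.$$
This gives $\mathbb E[Y]\leqq 8/7$. A binary tree of height $h$ has fewer than $2^{h+1}$ nodes, so $\mathbb E[Y^2]\leqq\sum_{h\geqq0}4^{h+1}8^{-h}=8$. ∎

#### 2.1.3 Finding a complete set of robust efficient solutions

For an integer $s\geqq1$ and $\eta>0$ we define a partition $\mathcal W_i(s,\eta)$ of $\{0,\dots,N_i\}$ into windows. Each level below $36s$ is a window of its own. The other windows are the nonempty sets among
$$\{p\leqq N_i:\ 36s\exp(j\eta)\leqq p<36s\exp((j+1)\eta)\},\qquad j=0,1,\dots\tag{1}$$
We have
$$|\mathcal W_i(s,\eta)|\leqq 36s+1+\frac1\eta\ln^+\frac{N}{36s}\qquad\text{and}\qquad\sum_{p\in W^\circ}\frac1p\leqq\eta\quad\forall\, W\in\mathcal W_i(s,\eta),\tag{2}$$
where the second inequality follows from $\sum_{p=a+1}^b1/p\leqq\ln(b/a)$. Let $\mathcal B(s,\eta)$ be the set of boxes with $W_i\in\mathcal W_i(s,\eta)$ for all $i$.

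**Algorithm 2** RSA

*Input:* an instance and an integer $s\geqq1$.
*Output:* a complete set of robust efficient solutions.

1. Call Check$(B)$ for all $B\in\mathcal B(s,1/(16ks))$.
2. Return those solutions found in Step 1 that are not dominated with respect to $z^R$ by another one.

**Theorem 8.** *For every instance, Algorithm 2 finds a complete set of robust efficient solutions and solves at most $2\prod_i(N_i+1)$ subproblems. If the levels are spread and the solutions in each answer of the solver together contain at most $s$ elements, the expected number of subproblems is at most*
$$\frac87\Big(36s+1+16ks\ln^+\frac N{36s}\Big)^k=O\Big(\big(s\ln(2+N/s)\big)^k\Big).$$
*Under random element order, $N\leqq n$.*

*Proof.* Let $q\in Q$. One of the boxes in Step 1 contains $\kappa(q)$. Take $B'$ from Lemma 6. Since $OPT^{B'}$ is complete, it contains a solution $q'$ with
$$z^R(q')\leqq g^{B'}(q')\leqq g^{B'}(q)\leqq z^R(q).$$
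Hence the solutions remaining in Step 2 are robust efficient and form a complete set.

The leaves of all trees together partition a set of $\prod_i(N_i+1)$ points, which gives the worst case bound. By (2), Lemma 7 applies to each box in Step 1, and the bound on the expectation follows. ∎

For one objective the solver returns one solution, so $s$ is simply a bound on its size.

**Remark 9.**

1. The value $s$ need not be known. We try $s=1,2,4,\dots$ and restart as soon as an answer contains more than $s$ elements. Lemma 7 applies to each attempt, if in its proof every set $S_t$ with more than $s$ elements is replaced by $\emptyset$. The sum over all attempts is of the same order.
2. The element costs of $\mathcal{RP}(B)$ do not depend on $\Gamma$. One execution of Step 1 therefore serves all vectors $\Gamma$.
3. If the lengths in some objective are not random, we use windows consisting of one level for it. No split occurs in this objective, and it contributes a factor of at most $n+1$. The other factors remain as they are.

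### 2.2 Bounding approach

If only one solution is sought, we can save a further logarithmic factor per objective. We start with boxes that are too large to pass the test in most cases. Nevertheless, almost all of them can be discarded by their optimal values.

#### 2.2.1 RSA with bounding for scalarized problems

Let $\varphi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be non-decreasing in each argument and fixed before the levels are drawn. We want to minimize $\varphi(z^R(q))$. This includes weighted sums, the maximum of the objectives, and $\varepsilon$-constraint problems. For $k=1$ and $\varphi(y)=y$ it is the problem of [BS03].

To break ties we fix a linear order on $Q$ and compare the pairs
$$F(q):=\big(\varphi(z^R(q)),q\big),\qquad F^B(q):=\big(\varphi(g^B(q)),q\big)$$
lexicographically. Let $q^*$ be the minimizer of $F$. The solver now returns $OPT^B=\{q^B\}$, where $q^B$ minimizes $F^B$. We set $\lambda^B:=F^B(q^B)$.

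For a weighted sum, each subproblem is one deterministic single-objective problem. With integer data, any solver can be made to break ties in a fixed order by adding $2^{-j}$ to the cost of the $j$-th element in a fixed numbering of $E$.

Let $n\geqq3$, and let $r$ be an integer with $\bar\Gamma\leqq r\leqq n$ such that every solution returned by the solver has at most $r$ elements. (If all feasible solutions have at most $r$ elements, then $\bar\Gamma\leqq r$ is no restriction.) We set
$$T:=r\ln n,\qquad\Phi:=\max\Big\{1,\Big\lfloor\frac{\ln(T/\bar\Gamma)}{16k}\Big\rfloor\Big\},\qquad\eta:=\frac\Phi r,\qquad J:=36r+1+\frac T\Phi .$$
We call the boxes in $\mathcal B(r,\eta)$ *coarse* and those in $\mathcal B(r,1/(16kr))$ *fine*. By (2), each objective has at most $J$ coarse windows. By (1), each coarse box is the union of at most $(16k\Phi)^k$ fine boxes.

**Algorithm 3** RSA with bounding

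*Input:* an instance, $\varphi$ and $r$.
*Output:* a solution minimizing $\varphi(z^R(q))$.

1. Compute $q^B$ and $\lambda^B$ for all coarse boxes $B$.
2. Let $\bar q$ be the best of these solutions with respect to $F$.
3. Consider the coarse boxes in non-decreasing order of $\lambda^B$. If $\lambda^B<F(\bar q)$, then *refine* $B$: call Check for all fine boxes in $B$, and let $\bar q$ be the best solution found so far.
4. Return $\bar q$.

**Lemma 10.** *Algorithm 3 returns $q^*$, and every refined box $B$ satisfies $\lambda^B<F(q^*)$.*

*Proof.* Let $B^*$ be the coarse box containing $\kappa(q^*)$. By Lemma 5 (1) and the monotonicity of $\varphi$,
$$\lambda^{B^*}\leqq F^{B^*}(q^*)\leqq F(q^*).$$
If $\lambda^{B^*}=F(q^*)$, then $q^{B^*}=q^*$. So $\bar q=q^*$ after Step 2, and both claims follow.

Otherwise $B^*$ is refined, and all boxes considered up to then satisfy $\lambda^B\leqq\lambda^{B^*}<F(q^*)$. By Lemma 6, the refinement of $B^*$ solves a subproblem $\mathcal{RP}(B')$ with
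$$F(q^{B'})\leqq F^{B'}(q^{B'})\leqq F^{B'}(q^*)\leqq F(q^*).$$
Thus $\bar q=q^*$ from then on, which proves both claims. ∎

#### 2.2.2 The number of subproblems

The values $\lambda^B$ and $F(q^*)$ may be strongly dependent. We therefore argue locally. If a box has to be refined, then reshuffling a few levels near it has a fair chance of making these levels relevant for the optimal solution. But an optimal solution has only $\Gamma_i$ relevant levels in objective $i$.

**Lemma 11.** *Under random element order, the expected number of refined boxes is at most $2k\,2^{-\Phi}J^k$.*

*Proof.* For $\Phi=1$ this is trivial. So let $\Phi\geqq2$, which implies
$$\bar\Gamma\leqq T\exp(-16k\Phi)\leqq J\Phi\exp(-16k\Phi).\tag{3}$$

*Blocks.* For a coarse window $[a,b]$ with $a<b$, let $a':=\lfloor a\exp(-\eta)\rfloor$. Its *block* is $V:=\{a'+1,\dots,b\}$. It consists of the inner levels and of $u:=a-a'$ lower levels. Each level of $V$ holds exactly one element. A window with $a=b$ has the empty block. For $a<b$ we have $a\geqq36r$ and $b<a\exp(\eta)$, which gives three properties.

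- (a) Each level lies in at most two blocks of its objective. Indeed, the block of the window with index $j$ in (1) lies strictly between $36r\exp((j-1)\eta)$ and $36r\exp((j+1)\eta)$.
- (b) $|V|\leqq b(1-\exp(-2\eta))+1\leqq3\eta b$, since $\eta b\geqq1$.
- (c) $u\geqq a(1-\exp(-\eta))\geqq18\min\{r,\Phi\}$, since $1-\exp(-\eta)\geqq\frac12\min\{1,\eta\}$. Moreover, $b-a\leqq a(\exp(\eta)-1)\leqq u\exp(\eta)$, and so $|V|\leqq2u\exp(\eta)$.

Let $B$ be a coarse box with blocks $V_1,\dots,V_k$. We say that a solution $q$ *touches* $B$ if, for some $i$, it has an element with level in $V_i$ and fewer than $\Gamma_i$ elements with level above $V_i$. In this case $V_i$ contains one of the $\Gamma_i$ highest levels of $q$. By (a),
$$\text{every solution touches at most }2k\bar\Gamma J^{k-1}\text{ coarse boxes.}\tag{4}$$

*Few elements of $q^B$ lie in the blocks.* Fix a coarse box $B$, and let $x_i$ be the number of elements $e\in q^B$ with $\ell_i(e)\in V_i$. We condition on the levels above the windows of $B$. By $(\ast)$ this fixes $q^B$, while the levels $1,\dots,b_i$ are still assigned uniformly at random. By (b),
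$$\Pr[x_i\geqq9\Phi]\leqq\binom r{9\Phi}(3\eta)^{9\Phi}\leqq\frac{(3\Phi)^{9\Phi}}{(9\Phi)!}\leqq\Big(\frac{\exp(1)}3\Big)^{9\Phi}\leqq2^{-\Phi}.\tag{5}$$

*Reshuffling the blocks.* Let $\mathcal G$ denote the knowledge of all sets $\ell_i^{-1}(p)$ with $p\notin V_i$, $i=1,\dots,k$. Given $\mathcal G$, the set of elements in each block is known, and the orders within the blocks are uniform and independent.

The information $\mathcal G$ determines $q^B$, $\lambda^B$, the numbers $x_i$, and which solutions touch $B$. It also determines $z^R(q)$ for every $q$ that does not touch $B$. Indeed, in each objective such a solution has no element in $V_i$ or at least $\Gamma_i$ elements above $V_i$. Hence $\mathcal G$ determines the event
$$A_B:\qquad x_i\leqq9\Phi\ \text{ for all } i,\quad\text{and}\quad\lambda^B<F(q)\ \text{ for all }q\in Q\text{ not touching }B.$$

Let $C_B$ be the event that no element of $q^B$ has its level in $W_i^\circ$ for any $i$. Suppose that $A_B$ holds and $V_i\neq\emptyset$. Then $x_i\leqq\min\{r,9\Phi\}\leqq u/2$ by (c). Given $\mathcal G$, the $x_i$ elements of $q^B$ in this block all receive one of the $u$ lower levels with probability
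$$\prod_{j=0}^{x_i-1}\frac{u-j}{|V_i|-j}\geqq\big(4\exp(\eta)\big)^{-x_i}\geqq4^{-9\Phi}\exp(-\Phi)\geqq\exp(-14\Phi).$$
Therefore $\Pr[A_B\cap C_B]\geqq\exp(-14k\Phi)\Pr[A_B]$.

If $C_B$ holds, Lemma 5 (2) gives $F(q^*)\leqq F(q^B)\leqq\lambda^B$. If $A_B$ holds as well, then $q^*$ must touch $B$. We obtain
$$\Pr[A_B]\leqq\exp(14k\Phi)\,\Pr[q^*\text{ touches }B].\tag{6}$$

*Summation.* If $B$ is refined, then $\lambda^B<F(q)$ for all $q\in Q$ by Lemma 10. So $A_B$ holds or some $x_i$ exceeds $9\Phi$. By (4), (5) and (6), the expected number of refined boxes is at most
$$2k\bar\Gamma J^{k-1}\exp(14k\Phi)+k\,2^{-\Phi}J^k.$$
By (3), the first summand is at most $kJ^k\cdot2\Phi\exp(-2\Phi)\leqq k\,2^{-\Phi}J^k$. ∎

**Theorem 12.** *Algorithm 3 always finds a solution minimizing $\varphi(z^R(q))$. Under random element order, the expected number of subproblems is*
$$O\Big(\Big(\frac{r\ln n}{\ln\big((r\ln n)/\bar\Gamma\big)}\Big)^k\Big).$$

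*Proof.* Correctness was shown in Lemma 10. Step 1 solves at most $J^k$ subproblems.

For a coarse box $B$, let $Y_B$ be the number of subproblems that its refinement would solve. It is a sum of at most $(16k\Phi)^k$ variables to which Lemma 7 applies with $s=r$. Hence $\mathbb E[Y_B^2]\leqq8(16k\Phi)^{2k}$. By the Cauchy–Schwarz inequality and Lemma 11, the expected number of subproblems in Step 3 is at most
$$\Big(\sum_B\mathbb E[Y_B^2]\Big)^{1/2}\Big(\sum_B\Pr[B\text{ is refined}]\Big)^{1/2}\leqq4\sqrt k\,(16k\Phi)^k\,2^{-\Phi/2}J^k.$$
This is $O(J^k)$, because $\Phi^k2^{-\Phi/2}$ is bounded.

Finally, $\Phi\geqq\ln(T/\bar\Gamma)/(32k)$. Also $r\leqq2T/\ln(T/\bar\Gamma)$, since $T\leqq n^2$. Therefore $J=O(T/\ln(T/\bar\Gamma))$. ∎

**Corollary 13.** *Fix $\varepsilon>0$. Let $E$ be the edge set of a graph with $\nu\geqq3$ nodes and $\nu\leqq n\leqq\nu^2$ edges. Let $Q$ consist of simple paths, trees, matchings or tours, and let $\bar\Gamma\leqq\nu^{1-\varepsilon}$. Under random element order, Algorithm 3 solves $O(\nu^k)$ subproblems in expectation.*

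*Proof.* Take $r=\nu$. Then $T\leqq2\nu\ln\nu$ and $\ln(T/\bar\Gamma)\geqq\varepsilon\ln\nu$. ∎

## 3 Lower bound

We now consider arbitrary *solver-based algorithms* for minimizing $\sum_iz_i^R(q)$. Such an algorithm knows $r$ and the whole instance, including the levels, except for $Q$. In one subproblem it chooses any $w\in\mathbb R^E$ and receives a solution minimizing $w(q):=\sum_{e\in q}w_e$ over $Q$. It may be adaptive and randomized. For $\varphi(y)=\sum_iy_i$, Algorithm 3 is of this type.

For a nonempty family $R$ of sets we write $w(R):=\min_{q\in R}w(q)$. In the single-objective case we define $z^R(R)$ in the same way.

### 3.1 Hard instances for one objective

We construct many families of solutions, each of which is better than a base family in the robust problem. A deterministic subproblem, however, can prefer only one of them to the base family.

**Lemma 14.** *For every $\varepsilon>0$ there is an $n_0$ with the following property. Let $n\geqq n_0$, $2\leqq2\Gamma\leqq r\leqq n$ and $T=r\ln n$. Then there are integer nominal costs on a set $E$ of $n$ elements, integer lengths $0\leqq d_1\leqq\dots\leqq d_n$, a number $\zeta$, and disjoint nonempty families $Q_0,\dots,Q_L$ of sets with at most $r$ elements, such that $L\geqq T/(160\ln T)$ and:*

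1. *For every $w\in\mathbb R^E$, at most one $t\geqq1$ satisfies $w(Q_t)<w(Q_0)$.*
2. *If the lengths are assigned to $E$ in random order, then with probability at least $1-\varepsilon$,*
$$z^R(Q_1)=\dots=z^R(Q_L)=\zeta<z^R(Q_0).$$

*Proof.* Since $T\geqq2\ln n$, we may assume that both $n$ and $T$ are large.

**Case 1: $r\geqq n^{1/20}$.** Let $L:=\lfloor(r-\Gamma)/2\rfloor$. Then $L\geqq r/8\geqq T/(160\ln T)$. Let $Q_0$ contain all sets whose size is one of $\Gamma,\Gamma+2,\dots,\Gamma+2L$. For $t\geqq1$, let $Q_t$ contain all sets of size $\Gamma+2t-1$.

The sum of the $m$ smallest entries of $w$ is a convex function of $m$. Between the sizes of two different families $Q_t,Q_{t'}$ with $t,t'\geqq1$ lies a size that belongs to $Q_0$. Hence $w(Q_0)\leqq\max\{w(Q_t),w(Q_{t'})\}$, which proves Statement 1.

We set $\hat c_e:=-2n\Gamma$ for all $e$, and
$$d_p:=2np\quad(p\leqq\Gamma),\qquad d_p:=d_{p-\Gamma}+2n\Gamma+(-1)^{p-\Gamma}\quad(p>\Gamma).$$
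Then $|d_p-2np|<n$, so the lengths increase. For every order, the smallest worst case cost of a set of size $m\geqq\Gamma$ is
$$f(m)=-2n\Gamma m+d_{m-\Gamma+1}+\dots+d_m.$$
Since $f(m)-f(m-1)=(-1)^{m-\Gamma}$ for $m>\Gamma$, Statement 2 holds surely with $\zeta=f(\Gamma)-1$.

**Case 2: $r<n^{1/20}$.** Here $T\leqq n^{0.06}$. We set
$$\rho:=\Big\lfloor\frac{r-\Gamma+1}2\Big\rfloor\geqq\frac r4,\qquad L:=\Big\lfloor\frac{\rho\ln n}{12\ln T}\Big\rfloor,\qquad m_t:=\sqrt n\;T^{3t/\rho}\quad(t=0,\dots,L).$$
Then $2\leqq T/(96\ln T)\leqq L\leqq T$ and $m_L\leqq n^{3/4}$. The lengths are
$$d_p:=2\rho\cdot|\{t\in\{0,\dots,L\}:m_t<p\}|.$$

We choose disjoint *pools* $A_1,A_1',\dots,A_L,A_L'$ of $M:=\lfloor n/(4L)\rfloor$ elements each, and a set $P$ of $\Gamma-1$ further elements. The elements of $A_t\cup A_t'$ have nominal cost $-t$, and all others have nominal cost $0$. Let $\mu_t:=Mm_t/n\geqq n^{0.4}$.

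In each of the two pools with index $t$, we *select* every subset of size $\rho$ independently with probability
$$\pi_t:=T\rho!/\mu_t^\rho\leqq T\rho/\mu_t<1.$$
The selection is independent of the element order. We call an outcome *good* if

- all elements of $P$ have level above $m_L$, and
- for all $t\geqq1$, each pool with index $t$ contains a selected set with all levels at most $m_t$, but none with all levels at most $m_{t-1}$.

The first condition fails with probability at most $\Gamma n^{-1/4}$. For the second, fix a pool with index $t$ and $j\in\{t-1,t\}$. The number $X$ of its elements with level at most $m_j$ is hypergeometric. Its mean lies in $[\mu_j-1,\mu_j]$, and its variance is at most $\mu_j$. By Chebyshev's inequality, $|X-\mathbb E[X]|\leqq\mu_j/(8\rho)$ except with probability $64\rho^2/\mu_j\leqq64n^{-0.3}$. In that case $X-\rho\geqq\mu_j(1-\frac1{2\rho})$ and $X\leqq\mu_j(1+\frac1{8\rho})$, so
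$$\frac{\mu_j^\rho}{2\,\rho!}\leqq\binom X\rho\leqq\frac{2\mu_j^\rho}{\rho!}.$$

Fix an order for which these bounds hold for all pools and both values of $j$. The probability that a pool with index $t$ has no selected set with all levels at most $m_t$ is at most $\exp(-T/2)$. The probability that it has one with all levels at most $m_{t-1}$ is at most $2T(\mu_{t-1}/\mu_t)^\rho=2T^{-2}$. Altogether, the outcome fails to be good with probability at most
$$\Gamma n^{-1/4}+256\,Ln^{-0.3}+2L\big(\exp(-T/2)+2T^{-2}\big).$$
This is below $\min\{\varepsilon,1/2\}$ for large $n$. By averaging, we can fix a selection for which the same bound holds over the random order alone. In particular, every pool then contains a selected set.

Let $\mathcal A_t$ and $\mathcal A_t'$ be the families of selected subsets of $A_t$ and $A_t'$. We define
$$R_{t,t'}:=\{P\cup\alpha\cup\alpha':\alpha\in\mathcal A_t,\ \alpha'\in\mathcal A'_{t'}\},\qquad Q_t:=R_{t,t},\qquad Q_0:=\bigcup_{t\neq t'}R_{t,t'}.$$
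All these sets have $\Gamma-1+2\rho\leqq r$ elements. Since $w(R_{t,t'})=w(P)+w(\mathcal A_t)+w(\mathcal A'_{t'})$, we obtain for $t\neq t'$
$$w(Q_t)+w(Q_{t'})=w(R_{t,t'})+w(R_{t',t})\geqq2w(Q_0).$$
This proves Statement 1.

For a good outcome, the elements of $P$ have the largest possible length $2\rho(L+1)$. So the worst case of $P\cup\alpha\cup\alpha'$ raises the costs of $P$ and of one longest element of $\alpha\cup\alpha'$. In a pool with index $t$, the minimum over the selected sets of their largest length is exactly $2\rho t$. With $\zeta:=2\rho(L+1)(\Gamma-1)$ it follows that
$$z^R(R_{t,t'})=\zeta-\rho(t+t')+2\rho\max\{t,t'\}=\zeta+\rho|t-t'|.$$
This proves Statement 2. ∎

### 3.2 The multi-objective case

**Theorem 15.** *Let $k\geqq1$ be fixed, let $n$ be sufficiently large, and let $2k\bar\Gamma\leqq r\leqq n$. Consider the instances with $n$ elements, bounds $\Gamma$, integer data, random element order and feasible solutions of size at most $r$. Suppose that a solver-based algorithm minimizes $\sum_iz^R_i(q)$ on each of them with probability at least $2/3$, taken over the order and its own random choices. Then on one of them its expected number of subproblems is*
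$$\Omega\Big(\Big(\frac{r\ln n}{\ln(r\ln n)}\Big)^k\Big).$$

*Proof.* We choose disjoint sets $E_1,\dots,E_k\subseteq E$ of $\lfloor n/k\rfloor$ elements each. On $E_i$ we apply Lemma 14 with $\lfloor r/k\rfloor$, $\Gamma_i$ and $\varepsilon=1/(24k)$. This gives the data of objective $i$ and families $Q^i_0,\dots,Q^i_{L_i}$. Outside $E_i$, all nominal costs and lengths of objective $i$ are $0$. With $T=r\ln n$, the number $\Lambda:=\prod_iL_i$ is $\Omega((T/\ln T)^k)$, and we may assume $\Lambda\geqq24$.

Consider the sets $q_1\cup\dots\cup q_k$ with $q_i\in Q_0^i\cup\dots\cup Q^i_{L_i}$. Let $R^0$ contain those with $q_i\in Q^i_0$ for at least one $i$. For $t=(t_1,\dots,t_k)$ with $1\leqq t_i\leqq L_i$, let $R^t$ contain those with $q_i\in Q^i_{t_i}$ for all $i$. Instance $t$ has the feasible set $R^0\cup R^t$. By Statement 2 of Lemma 14, with probability at least $23/24$ all its optimal solutions lie in $R^t$.

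We say that $w$ *reveals* $t$ if $w(R^t)<w(R^0)$. This implies $w(Q^i_{t_i})<w(Q^i_0)$ for each $i$. Otherwise we could replace the $i$-th part of a best set in $R^t$ and obtain a set in $R^0$ that is at least as good. By Statement 1, every $w$ therefore reveals at most one $t$.

Let the solver break ties by a fixed order in which $R^0$ comes first. Unless $w$ reveals $t$, its answer on instance $t$ is then the same as for the feasible set $R^0$.

Let $K:=\lfloor\Lambda/4\rfloor$. We fix the levels and the random choices of the algorithm, and run it on the feasible set $R^0$ for at most $K$ subproblems. These reveal at most $K$ vectors $t$. The output, if there is one, lies in at most one family $R^t$. For every other $t$, the run on instance $t$ is identical up to this point. So it needs more than $K$ subproblems or does not return a set in $R^t$.

Now let $t$ be uniformly random. The probability of a correct output after at most $K$ subproblems is at most
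$$\frac{K+1}\Lambda+\frac1{24}\leqq\frac13.$$
Hence more than $K$ subproblems are solved with probability at least $1/3$. For some $t$, the expected number of subproblems is thus at least $\Lambda/12$. ∎

If $\bar\Gamma\leqq T^{1-\varepsilon}$, then $\ln(T/\bar\Gamma)\geqq\varepsilon\ln T$, and Theorems 12 and 15 match.

**Corollary 16.** *Fix $k$ and $\varepsilon>0$, and let $\bar\Gamma\leqq\min\{r/(2k),(r\ln n)^{1-\varepsilon}\}$. On the instances of Theorem 15, the best possible guarantee for the expected number of subproblems is*
$$\Theta\Big(\Big(\frac{r\ln n}{\ln(r\ln n)}\Big)^k\Big),$$
*and Algorithm 3 attains it.*

For large $r$, this range includes $\bar\Gamma=O(\sqrt r)$, the order of magnitude suggested by the probability bounds in [BS04] for $r$ uncertain coefficients.

## 4 Conclusion

We have shown that solution checking, applied to rounded subproblems, has a strong guarantee once the interval lengths are assigned in random order. For complete sets of robust efficient solutions, the factor of about $n/2$ per objective in DSA is replaced by $O(s\ln(2+n/s))$. For weighted sums, an additional bounding step leads to a number of subproblems that no solver-based algorithm can improve by more than a constant factor, for all cardinality bounds covered by Corollary 16.

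We have not optimized the constants or tested the algorithms computationally. Algorithm 2 stays exact for every initial partition into boxes, so an implementation may start with much larger boxes than our analysis uses.

Two questions remain open. If $\bar\Gamma$ is close to $r/(2k)$, the bounds of Theorems 12 and 15 can differ by a factor of order $\ln n/\ln\ln n$ per objective. For complete sets, Theorem 8 gives no improvement when the efficient solutions of one subproblem cover a constant fraction of $E$, and we do not know whether the dependence on $s$ can be reduced.
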